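# The Bandwagon Effect: Measurable Without an Experiment

Claude

*Autonomous unpublished manuscript*

## Abstract

Users who see earlier ratings tend to follow them. Correcting for this *bandwagon effect* requires knowing how users react to what they see. Yet in a rating log, an item that keeps receiving positive ratings may be riding a bandwagon or may simply be good. Existing work separates the two through randomized or natural experiments, or by assuming a parametric form for the effect.

We prove that neither is needed, apart from a narrow family of exceptions. We let users react to the displayed count and average of binary ratings through an arbitrary unknown rule, and let true preferences follow any unknown distribution with infinite support. Unless the rule eventually becomes a generalized Pólya urn, an ordinary log determines both the rule and the distribution. The information lies in the order of past ratings, which the platform records but users do not see. With a fixed number of ratings for each of $K$ items, maximum likelihood recovers the rule at rate $K^{-1/2}$. It estimates relevance with a squared error within $O(1/K)$ of an oracle that knows the rule and the distribution. Conversely, an urn can never be identified.

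## 1 Introduction

Recommender systems learn from ratings, and they usually show each user a summary of the ratings given so far. This summary changes the ratings that follow [14, 17]. Knyazev and Oosterhuis [12] analyzed a linear model of the effect. They showed that it leaves the sample mean unbiased, but can slow or prevent its convergence. Their corrections help when the strength of the effect is known and lose much of their advantage when it is misestimated. They therefore left robust estimation of the effect as an open problem, together with the study of more complex models.

The obstacle is confounding. High early ratings predict high later ratings because users imitate each other, and also because good items receive both. The standard remedy is to split users into isolated groups that rate the same item [12, 17]. This requires an intervention and cannot be applied to data that has already been collected. There is also an old reason to doubt that such data could suffice: a Pólya urn produces exactly the same observations as independent ratings of items that differ in quality [8, 9].

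In this work, we ask how far that example extends. We allow the reaction of users to have two free parameters for every possible display, with no smoothness or stationarity. We show that urns are essentially the only obstruction. If a rule departs from urn behavior at a fixed number of successive places, then no other rule or distribution of true preferences produces the same log. The recovery is stable and needs only finitely many ratings per item, which yields a correction with guarantees. For the linear model of [12], we also give closed-form estimates and characterize exactly when its parameters can be recovered.

## 2 Related Work

### 2.1 Measuring the Bandwagon Effect

Salganik et al. [17] and Muchnik et al. [14] measured social influence by randomization. Lederrey and West [13] point out that item quality confounds studies of a single platform, and instead compare the same product on two platforms. Other work fits structured models of herding to logged ratings [18, 20], or studies the convergence of aggregated ratings under a linear model [12, 19]. Sadhukhan et al. [16] estimate a monotone reinforcement function without a parametric form. Their units are identical, so confounding by quality does not arise.

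### 2.2 True and Spurious Contagion

The difficulty of separating contagion from heterogeneity goes back to Feller [8]. Bates and Neyman [3] studied when repeated observation separates the two within a parametric family. Recently, Gelastopoulos et al. [9] showed that reinforcement alone can produce the systematic differences usually attributed to heterogeneity. Our negative result is a version of this classical observation.

Positive results come mostly from econometrics. They assume a logit model [1, 6, 7], finitely many unobserved types [5, 11], or observations rich enough to make certain operators injective [10]. We borrow four ideas from this literature:

- comparing reorderings of the same outcomes [6];
- using past and future observations as proxies for an unobserved type [10, 11];
- exploiting likelihoods that are polynomial in that type [7];
- using differences of outcomes as instruments [2, 4], in Section 5.2.

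In our setting observations are binary, types may be continuous, and every display has its own parameters. The injectivity that we need is proved rather than assumed. We are not aware of an earlier identification result for this setting.

## 3 Background

### 3.1 Preliminaries

As in [12], an item has a *true preference* $p$, the probability that an uninfluenced user likes it. It receives ratings $r_1,r_2,\ldots\in\{0,1\}$, and $\bar p_n$ is the mean of the first $n$. Items are independent, and their true preferences are drawn from an unknown distribution $G$ on $[0,1]$. **Throughout, we assume that $G$ has infinite support.** Any distribution with a density qualifies.

A user sees the *state* $s=(i,j)$: the numbers of positive and negative ratings so far, or equivalently their count and average. We write
$$|s|=i+j,\qquad s^+=(i+1,j),\qquad s^-=(i,j+1),\qquad s^{+-}=(i+1,j+1),$$
and order states coordinatewise. A *path* is a sequence of ratings starting from a given state, and a *history* is a path from $(0,0)$. The platform records histories.

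### 3.2 A General Model of the Bandwagon Effect

Each user privately likes the item with probability $p$, independently of the others. The rating is then a random function of this opinion and the state. We require only that liking the item makes a positive rating more likely. The probability of a positive rating in state $s$ therefore has the form
$$
f_s(p)=\lambda_s p+(1-\lambda_s)q_s=\frac{p+\alpha_s}{1+\alpha_s+\beta_s},\tag{1}
$$
with $\lambda_s\in(0,1]$ and $q_s\in[0,1]$, or equivalently $\alpha_s,\beta_s\ge0$. The first user is uninfluenced, so $f_{(0,0)}(p)=p$. We call $f=(f_s)$ the *rule*. It is shared by all items and is otherwise arbitrary. It can describe users who follow the majority, react to a rounded average, oppose the crowd, or are drawn at random from a mixture of such types.

The *linear model* of [12, 19] is the special case
$$
\Pr(r_{n+1}=1\mid p,r_1,\ldots,r_n)=\lambda_{n+1}p+(1-\lambda_{n+1})\bar p_n,\qquad \lambda_1=1,\quad\lambda_n\in(0,1].\tag{2}
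$$
For $s=(i,j)$ with $|s|=n\ge1$, it has $\alpha_s=\gamma_n i$ and $\beta_s=\gamma_n j$, where $\gamma_n=(1/\lambda_{n+1}-1)/n$.

Given $p$, the probability $L_g(p)$ of a path $g$ is a product of factors $f_s(p)$ and $1-f_s(p)$. It is a polynomial of degree exactly the length $|g|$, and is positive on $(0,1)$. The distribution of the log is
$$P(h)=\int L_h\,dG>0 .$$
A *candidate* $(f',G')$ is any competing explanation of the form (1) with $f'_{(0,0)}(p)=p$. Candidates may have $\lambda'_s=0$, and $G'$ may be any distribution on $[0,1]$. We call $(f,G)$ *identified* if it is the only candidate with $P'=P$.

## 4 Theoretical Analysis: What a Log Reveals

Consider two items that reach the same state in different orders. The next user cannot tell their histories apart. Any systematic difference in their next ratings must therefore come from their true preferences.

To see when order carries such information, compare the two paths from $s$ to $s^{+-}$. Their probabilities are
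$$A_s=f_s\,(1-f_{s^+}),\qquad B_s=(1-f_s)\,f_{s^-}.$$
We call $s$ *order-sensitive* if these quadratics are not proportional. Each has one root in $(-\infty,0]$ and one in $[1,\infty)$. Comparing roots gives
$$
s\text{ is order-sensitive}\iff \alpha_{s^-}\ne\alpha_s\ \text{ or }\ \beta_{s^+}\ne\beta_s .\tag{3}
$$
Hence a rule has no order-sensitive state exactly when
$$
f_{(i,j)}(p)=\frac{p+\alpha_i}{(p+\alpha_i)+(1-p+\beta_j)}.\tag{4}
$$
This is a generalized Pólya urn [15], in which the weight of each color depends only on its own count. We call such a rule an *urn*. Theorem A.1 shows that an urn is never identified: its log can always be explained by items that are all equally good.

Our main result is that nearly the converse holds. A *chain* is a sequence of order-sensitive states $s_0,s_1,\ldots$ with $s_k^{+-}\le s_{k+1}$. Suppose that the rule has a chain $s_0,\ldots,s_{45}$. Theorem A.3 proves that for every $n$ there is a constant $C$ such that **every** candidate satisfies
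$$
\max_{|s|\le n}\|f'_s-f_s\|+\max_{k\le n+1}\Big|\int p^k\,dG'-\int p^k\,dG\Big|\ \le\ C\max_{|h|\le n+N_0}|P'(h)-P(h)|.\tag{5}
$$
Here $N_0=|s_{45}|+31$, and $\|\cdot\|$ is the maximum norm on $[0,1]$. A single finite chain thus determines the rule everywhere, including in regions where it acts as an urn. The candidate need not be close to the truth or satisfy any condition on order.

Call a rule *eventually an urn* if (4) holds whenever $i$ and $j$ are both sufficiently large. Corollary A.4 concludes:
$$
f\text{ is not eventually an urn}\ \longrightarrow\ (f,G)\text{ is identified}.\tag{6}
$$
This covers every rule that depends only on the displayed average and is not constant over averages in $(0,1)$. It also covers the linear model with $\lambda_n=a+(1-a)b^{n-1}$ for $a\in[0,1)$ and $b\in(0,1)$, which includes both bandwagon settings simulated in [12]. For $a=0$, the sample mean of an item is inconsistent [12]. Even then, the log determines the entire distribution of true preferences.

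The proof has three parts. First, reordering ratings along a chain varies the posterior of $p$ enough to distinguish all polynomials of low degree (Lemma A.2). Second, any candidate that fits the log must match the true posterior means up to an affine change of scale in each state. One further order-sensitive state forces these changes of scale to coincide. Third, the agreement propagates backwards to the first rating, which fixes the scale.

## 5 Bandwagon Effect Mitigation

### 5.1 Correcting for an Unknown Rule

Suppose that the rule has a chain as above, and that we observe the first $N=n+N_0$ ratings of $K$ items. Let $(\hat f,\hat G)$ maximize the likelihood of these histories over all candidates. Theorem A.5 shows that its error, measured by the left side of (5), is $O(K^{-1/2})$ in probability.

For a new item whose first $n$ ratings are $h$, compare
$$
\hat p(h)=\frac{\int p\,\hat L_h\,d\hat G}{\int \hat L_h\,d\hat G},\qquad p^{\mathrm{or}}(h)=\frac{\int p\,L_h\,dG}{\int L_h\,dG}.
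$$
The oracle $p^{\mathrm{or}}$ is the true posterior mean, so no estimator based on $h$ has a smaller expected squared error. The same theorem gives
$$
\mathbb E\big[(\hat p-p)^2\big]\le\mathbb E\big[(p^{\mathrm{or}}-p)^2\big]+C/K.\tag{7}
$$
The bandwagon effect can still destroy information about an individual item. However, the additional cost of not knowing the effect vanishes as the catalog grows.

### 5.2 Estimating the Linear Model

If the linear model is assumed, much less data per item is needed. Suppose that $\gamma_m\ne\gamma_{m+1}$ and put $I=r_{m+1}-r_{m+2}$. Because every rating is unbiased [12], $I$ is uncorrelated with $p$. It is nevertheless correlated with the displayed average, so it acts as an instrument. Theorem A.6 proves
$$
\lambda_{m+3}=1-\frac{\mathbb E[I\,r_{m+3}]}{\mathbb E[I\,\bar p_{m+2}]},\qquad
\mathbb E[p^2]=\frac{\mathbb E\big[r_1\big(r_{m+3}-(1-\lambda_{m+3})\bar p_{m+2}\big)\big]}{\lambda_{m+3}},\tag{8}
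$$
$$
\lambda_{n+1}=\frac{\mathbb E[r_1(\bar p_n-r_{n+1})]}{\mathbb E[r_1\bar p_n]-\mathbb E[p^2]}\qquad(n\ge1).\tag{9}
$$
If $\gamma_1\ne\gamma_2$, Equation 8 uses only four ratings per item.

Replacing observable expectations by averages over items, and clipping to $[0,1]$, gives estimates $\hat\lambda_n$. With $\hat\lambda_1=1$, these can be inserted into the weighted affine estimator of [12]:
$$
\tilde p_N=\frac{\sum_{n\le N}\hat\lambda_n\big(r_n-(1-\hat\lambda_n)\bar p_{n-1}\big)}{\sum_{n\le N}\hat\lambda_n^2}.\tag{10}
$$
No suitable $m$ exists exactly when $\lambda_n=1/(1+\gamma(n-1))$ for a constant $\gamma\ge0$. This is the classical Pólya urn. In that case no finite number of ratings per item determines even $\lambda_2$, so the characterization within the linear model is exact.

## 6 Discussion

Our results raise a question for practice: *when is an experiment needed to measure the bandwagon effect?*

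One answer concerns the rule. The absence of any effect is itself an urn, with $\alpha=\beta=0$. A log can therefore measure a broad class of bandwagon effects, but can never certify that there is none. The constant in (5) depends on $f$, $G$ and $n$, and cannot be uniform near urns. Our proof may make it very large, and we do not claim that the general likelihood can be maximized efficiently. We have also not optimized the chain length. Theorem A.1 shows that length 1 is insufficient, so the smallest sufficient length lies between 2 and 46.

A second answer concerns the platform. We assume that items share a rule, that $p$ is constant over time, and that users react only to the count and average. An interface that highlights the latest reviews violates the last assumption. We also do not model selection bias, either in who rates or in which items collect enough ratings. Where these assumptions fail, an experiment may still be needed.

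## 7 Conclusion

We studied whether the bandwagon effect can be separated from true preferences in ordinary rating logs. Urns cannot be identified, whereas every rule that is not eventually an urn can. For such rules, maximum likelihood attains the parametric rate and approaches the accuracy of an oracle, without randomization or a parametric model of the effect. Future work could extend this to larger rating scales and personalized preferences, and determine how much data is needed in practice.

## A Appendix

We write $u_s=-\alpha_s\le0$ and $v_s=1+\beta_s\ge1$, so that
$$f_s=\lambda_s(p-u_s),\qquad 1-f_s=\lambda_s(v_s-p).$$
The space of real polynomials of degree at most $k$ is $\mathcal P_k$. A product of polynomial spaces means the span of all products of their elements.

**Theorem A.1 (Non-identification).** *If $f$ is an urn, there is a candidate with $P'=P$ in which $G'$ is a point mass. There is also a rule with exactly one order-sensitive state that is not identified for any $G$.*

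*Proof.* Let $\mu=\int p\,dG$. Under (4), every history ending in $s=(i,j)$ has
$$L_h\propto\prod_{k<i}(p+\alpha_k)\prod_{k<j}(1-p+\beta_k).$$
Hence $P(h1)/P(h)$ is a number $\pi_s\in(0,1)$ that depends only on $s$, and $\pi_{(0,0)}=\mu$. Take $G'=\delta_\mu$, and for $s\ne(0,0)$ take $f'_s(p)=\pi_s+\min(\pi_s,1-\pi_s)(p-\mu)$. Then $P'=P$.

For the second claim, let $f_s=(p+1)/2$ for all $s\ne(0,0)$. By (3), only the origin is order-sensitive. A history ending in $s=(i,j)$ has $L_h\propto p(p+1)^{i-1}(1-p)^j$ if $r_1=1$, and $L_h\propto(p+1)^i(1-p)^j$ if $r_1=0$. Thus $P(h1)/P(h)$ is a number $\pi_s(r_1)\in(0,1)$. Since $p/(p+1)$ is strictly increasing, $\pi_s(1)>\pi_s(0)$ whenever both are defined. On the axes, choose the undefined value to satisfy this inequality. Let $G'$ put mass $\mu$ at 1 and the rest at 0, and let $f'_s$ interpolate $\pi_s(0)$ and $\pi_s(1)$. Again $P'=P$. ∎

**Lemma A.2 (Reorderings distinguish polynomials).** *Let $s_1,\ldots,s_{45}$ be a chain, let $x\le s_1$ and $z$ be states, and let $\nu$ be a finite measure on $[0,1]$ with infinite support. There is a state $t\ge x,z$ with $|t|\le|z|+|s_{45}|+23$ and the following property. If $F\in\mathcal P_{10}$ and $\int L_gF\,d\nu=0$ for every path $g$ from $x$ to $t$, then $F=0$.*

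*Proof.* We repeatedly use that a nonzero polynomial which is nonnegative on $[0,1]$ has positive $\nu$-integral.

Let $V_k=\operatorname{span}(A_{s_k},B_{s_k})$, a two-dimensional subspace of $\mathcal P_2$. Let $t_0$ be the coordinatewise maximum of $z$ and $s_{45}^{+-}$. Fix connecting paths and vary the order of the two ratings from each $s_k$ to $s_k^{+-}$. This shows that the polynomials $L_g$ of paths from $x$ to $t_0$ span a space containing $U\,V_1\cdots V_{45}$, for some polynomial $U$ that is positive on $(0,1)$.

If $A_{s_k}$ and $B_{s_k}$ share a root, then $V_k=\omega\mathcal P_1$ with $\omega$ linear and positive on $(0,1)$. If they are coprime, the map $(R_1,R_2)\mapsto A_{s_k}R_1+B_{s_k}R_2$ is injective on $\mathcal P_1\times\mathcal P_1$, so its image is $\mathcal P_3$. In the coprime case it follows that
$$V_k\mathcal P_l=\mathcal P_{l+2}\qquad(l\ge1).\tag{11}$$
In both cases, $V_k\mathcal P_l\supseteq\omega\mathcal P_{l+1}$ for $l\ge1$, with some polynomial $\omega$ that is positive on $(0,1)$.

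*Case 1: some pair shares a root, or two of the spaces differ.* If $V_k\ne V_l$, they share a nonzero element $Q$ and their sum is $\mathcal P_2$, so $V_kV_l\supseteq Q\mathcal P_2$. Start from this inclusion, or from $V_k=\omega\mathcal P_1$ with $Q=1$, and multiply by the remaining spaces. We obtain $V_1\cdots V_{45}\supseteq\Omega Q\mathcal P_{45}$, with $\Omega$ positive on $(0,1)$. Take $t=t_0$. Since $QF\in\mathcal P_{45}$, the hypothesis on $F$ gives $\int U\Omega Q^2F^2\,d\nu=0$. Hence $F=0$.

*Case 2: all spaces equal one space $V$, spanned by coprime polynomials.* Choose a basis $X,Y$ of $V$ with $\deg X\le1$ and $\deg Y=2$. Define $b$ by $Y(b-p)=Y(p)$. Let $t_1$ be reached from $t_0$ by 21 positive ratings if $b\ge1$, and by 21 negative ratings otherwise. Let $W$ be the polynomial of this path. Its 21 roots lie in $(-\infty,0]$ or $[1,\infty)$ respectively. In either case, this half-line is disjoint from its image under $p\mapsto b-p$.

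Suppose that both $t_0$ and $t_1$ fail. Then there are nonzero $F_0,F_1\in\mathcal P_{10}$ such that $F_0$ and $WF_1$ are orthogonal to $V^{45}$ under $U\,d\nu$. By (11), $V^{15}\mathcal P_1=\mathcal P_{31}$, so we can write
$$F_0=D_0+pH_0,\qquad WF_1=D_1+pH_1,\qquad D_0,D_1,H_0,H_1\in V^{15}.$$
Put $\Delta=D_0H_1-D_1H_0\in V^{30}$. Then $\Delta=H_1F_0-H_0WF_1$, and $\Delta H_0,\Delta H_1\in V^{45}$. Therefore $\int U\Delta^2\,d\nu=0$, and $\Delta=0$.

It follows that $\rho=WF_1/F_0$ equals $D_1/D_0$ or $H_1/H_0$, whichever has a nonzero denominator. Elements of $V^{15}$ are homogeneous of degree 15 in $X$ and $Y$. Thus $\rho=\Phi(Y/X)$ for a rational function $\Phi$.

If $\deg X=1$, then $Y/X$ has simple poles at infinity and at the root of $X$. Since $\rho$ has a pole of order at least $21-10=11$ at infinity, it has one of the same order at that root. This contradicts $\deg F_0\le10$.

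If $X$ is constant, then $\rho(b-p)=\rho(p)$. Counting multiplicity, $\rho$ has at least 11 zeros on the half-line containing the roots of $W$. It therefore has at least 11 on the reflected half-line. These must be zeros of $F_1$, contradicting $\deg F_1\le10$. ∎

**Theorem A.3 (Stable identification).** *If $f$ has a chain $s_0,\ldots,s_{45}$, then for every $n$ there is $C=C(f,G,n)$ such that (5) holds for all candidates. In particular, $(f,G)$ is identified.*

*Proof.* Let $\varepsilon$ be the maximum on the right of (5), and fix a state $z$ with $|z|\le n$. All constants may depend on $f$, $G$ and $n$, but not on the candidate. The letter $c$ denotes a positive constant whose value may change. We write $\approx$ when numbers, or the coefficients of polynomials, differ by $O(\varepsilon)$. The left side of (5) is bounded, so we may assume that $\varepsilon$ is sufficiently small. Put
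$$\langle R\rangle_h=\int L_hR\,dG,\qquad\langle R\rangle'_h=\int L'_hR\,dG'.$$

Fix a history $h_0$ ending in $s_0$, and write $A=A_{s_0}$ and $B=B_{s_0}$. Apply Lemma A.2 with $x=s_0^{+-}$ and $d\nu=L_{h_0}dG$ to obtain $t\ge z$. The *depth* of a state $y\ge t$ is $|y|-|t|$. All histories used below have length at most $|t|+8\le n+N_0$.

Let $y$ have depth $l\le7$, and extend the paths of the lemma by a fixed path from $t$ to $y$. An injective linear map on a finite-dimensional space has a bounded left inverse. This gives the first of the following properties, and taking $F=AR$ gives the second.

* **(R1)** If $F\in\mathcal P_{10-l}$ and $\int L_{h_0}L_gF\,dG\approx0$ for all paths $g$ from $s_0^{+-}$ to $y$, then $F\approx0$.
* **(R2)** If $R\in\mathcal P_{8-l}$ and $\langle R\rangle_h\approx0$ for all histories $h$ ending in $y$, then $R\approx0$.

Both also hold with exact equalities.

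*Step 1: first moments.* Let $y$ have depth at most 7. By (R2), the posterior mean of $p$ is not the same for all histories ending in $y$. Neither, therefore, is $P(h1)/P(h)$. For small $\varepsilon$, two of the ratios $P'(h1)/P'(h)$ differ by at least $c$. Both lie in $f'_y([0,1])$, so $\lambda'_y\ge c$.

Define the affine map $\phi_y=(f'_y)^{-1}\circ f_y$. Its coefficients are bounded, and its slope $a_y=\lambda_y/\lambda'_y$ is at least $c$. From $P'(h)\approx P(h)$ and $P'(h1)\approx P(h1)$ we obtain
$$\langle p\rangle'_h\approx\langle\phi_y\rangle_h\qquad\text{for all }h\text{ ending in }y.\tag{12}$$

*Step 2: one number controls all changes of scale.* Let $y$ have depth at most 6. Since $\langle p\rangle'_h=\langle p\rangle'_{h1}+\langle p\rangle'_{h0}$, Equation 12 and (R2) give
$$\phi_y\approx f_y\phi_{y^+}+(1-f_y)\phi_{y^-}.$$
The coefficient of $p^2$ gives $a_{y^+}\approx a_{y^-}$. Put $d_y=a_y-a_{y^+}$. Evaluating at $v_y$ and at $u_y$ then gives
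$$\phi_{y^+}\approx\phi_y+d_y(v_y-p),\qquad\phi_{y^-}\approx\phi_y-d_y(p-u_y).\tag{13}$$
For $y$ of depth at most 5, compute $\phi_{y^{+-}}$ from (13) along both paths from $y$. Comparing coefficients yields
$$d_{y^+}\approx d_{y^-}\approx\frac{v_y-u_y}{v_{y^-}-u_{y^+}}\,d_y.\tag{14}$$
The fraction is a positive constant. With $d=d_t$, it follows that $\phi_y-\phi_t=O(|d|+\varepsilon)$ at all depths up to 7.

*Step 3: order-sensitivity forces $d\approx0$.* For $y\in\{t,t^+\}$, define a linear map $T_y$ on $\mathcal P_2$ by
$$T_y1=1,\qquad T_yp=\phi_y,\qquad T_yp^2=\phi_y^2+a_yd_y(p-u_y)(v_y-p).$$
The coefficient of $p^2$ in $T_yp^2$ is $a_ya_{y^+}$. The map $T_t-T_{t^+}$ sends constants to zero and has norm $O(|d|+\varepsilon)$.

Let $u'_y$ be the root of $f'_y$, so that $\phi_y=u'_y+a_y(p-u_y)$. For $h$ ending in $y$, Equations 12 and 13 give
$$\langle p^2\rangle'_h=\frac{\langle p\rangle'_{h1}}{\lambda'_y}+u'_y\langle p\rangle'_h\approx\big\langle a_y(p-u_y)\phi_{y^+}+u'_y\phi_y\big\rangle_h\approx\langle T_yp^2\rangle_h .$$
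Hence $\langle R\rangle'_h\approx\langle T_yR\rangle_h$ for all $R\in\mathcal P_2$ with bounded coefficients.

Let $A',B'$ be the candidate's counterparts of $A,B$. For any path $g$ from $s_0^{+-}$ to $y$, we have $\langle B'\rangle'_{h_010g}=\langle A'\rangle'_{h_001g}$, because both sides integrate $L'_{h_0}A'B'L'_g$. Transferring this to the true model and applying (R1) gives $A\,T_yB'\approx B\,T_yA'$.

As $s_0$ is order-sensitive, $\operatorname{span}(A,B)$ has a basis of monic polynomials $X,Y$ with $\deg X\le1$ and $\deg Y=2$. Let $X'=\sum_k\xi_kp^k$ and $Y'=\sum_k\eta_kp^k$ be the same linear combinations of $A',B'$. Their coefficients are bounded, and
$$X\,T_yY'\approx Y\,T_yX'\qquad(y=t,\,t^+).\tag{15}$$

Put $M=\max(|\xi_1|,|\xi_2|,|\eta_1|,|\eta_2|)$. By (15), $\eta_0X-\xi_0Y=O(M+\varepsilon)$. Since $X$ and $Y$ are independent, all coefficients of $X'$ and $Y'$, and hence of $A'$, are $O(M+\varepsilon)$. But $\|A'\|\ge P'(h_010)\ge c$. Thus $M\ge c$.

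It remains to show $Md\approx0$. The coefficient of $p^4$ in (15) gives $\xi_2\approx0$. There are now two cases.

* If $\deg X=1$, the coefficient of $p^3$ gives $\eta_2a_{y^+}\approx\xi_1$. Subtracting the versions for $y=t$ and $y=t^+$ gives $\eta_2d_{t^+}\approx0$. By (14), $\eta_2d\approx0$, and so also $\xi_1d\approx0$.
* If $X=1$, the coefficient of $p^3$ gives $\xi_1\approx0$, and that of $p^2$ gives $\eta_2a_ya_{y^+}\approx\xi_0$. Subtracting gives $\eta_2a_{t^+}(d_t+d_{t^+})\approx0$. The fraction in (14) is positive, so $\eta_2d\approx0$.

In both cases $\xi_1d\approx\xi_2d\approx\eta_2d\approx0$. Subtracting the two versions of (15) now leaves $\eta_1X(\phi_t-\phi_{t^+})\approx0$, so $\eta_1d\approx0$. Therefore $d\approx0$, and $\phi_y\approx\phi_t$ at all depths up to 7.

*Step 4: an identity at earlier states.* Put $\phi=\phi_t$, and $\tilde f_y=f'_y\circ\phi$ for every state $y$. Let $\tilde G$ be the image of $G'$ under $\phi^{-1}$. It is supported on $J=\phi^{-1}([0,1])$, an interval with bounded endpoints. The pair $(\tilde f,\tilde G)$ also produces $P'$, and we mark its quantities with a tilde. Call $y$ *settled* if $\tilde f_y\approx f_y$. By Step 3, all states of depth at most 7 are settled.

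Let $h$ end in a state $t^*$ of depth at most 2. A path $g$ from $t^*$ of length at most 6 uses only settled states, so
$$\langle L_g\rangle^{\sim}_h\approx\langle\tilde L_g\rangle^{\sim}_h=P'(hg)\approx\langle L_g\rangle_h.$$
These $L_g$ span $\mathcal P_6$. Hence
$$\langle R\rangle^{\sim}_h\approx\langle R\rangle_h\qquad\text{for all }R\in\mathcal P_6\text{ with bounded coefficients}.\tag{16}$$

Now let $y$ be any state with $y^{+-}\le t^*$. Choose a history $h$ ending in $y$ and a path $g$ from $y^{+-}$ to $t^*$. For $k\le4$, we have exactly $\langle p^k\tilde B_y\rangle^{\sim}_{h10g}=\langle p^k\tilde A_y\rangle^{\sim}_{h01g}$. By (16),
$$\int L_hL_g\,p^k\,(A_y\tilde B_y-B_y\tilde A_y)\,dG\approx0.$$
The Gram matrix of $1,p,\ldots,p^4$ under $L_hL_g\,dG$ is nonsingular. Thus $A_y\tilde B_y\approx B_y\tilde A_y$, that is,
$$f_y(1-f_{y^+})(1-\tilde f_y)\tilde f_{y^-}\approx(1-f_y)f_{y^-}\tilde f_y(1-\tilde f_{y^+}).\tag{17}$$

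We also need the bounds
$$\tilde f_y(1)\ge c,\qquad1-\tilde f_y(0)\ge c\qquad(|y|\le|t|+2).\tag{18}$$
Write $J=[b_0,b_1]$. By (16), $J$ contains a posterior mean within $O(\varepsilon)$ of a true posterior mean, which is a fixed point of $(0,1)$. So $b_0\le1-c$ and $b_1\ge c$. The affine function $\tilde f_y$ is nondecreasing, with $\tilde f_y(b_0)\ge0$ and $\tilde f_y(b_1)\ge P'(h1)\ge c$ for any $h$ ending in $y$. Hence $\tilde f_y(1)\ge c\min\{1,(1-b_0)/(b_1-b_0)\}$. This proves the first bound, and the second is symmetric.

*Step 5: propagation to the origin.* Wherever (17) is available, it has two consequences.

**(i)** *If $y^+$ and $y^-$ are settled, so is $y$.* Indeed, (17) becomes $(1-f_{y^+})f_{y^-}(f_y-\tilde f_y)\approx0$.

**(ii)** *If $y^+$ is settled, then $\tilde f_y(v_y)\approx1$ and $\tilde\lambda_{y^-}\approx\lambda_{y^-}$.* Here $\tilde\lambda$ denotes the slope of $\tilde f$. Cancelling the fixed factor $1-f_{y^+}$ in (17) gives
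$$f_y(1-\tilde f_y)\tilde f_{y^-}\approx(1-f_y)f_{y^-}\tilde f_y.$$
Evaluate at $v_y$. By (18), $\tilde f_{y^-}(v_y)\ge c$, so $\tilde f_y(v_y)\approx1$. Together with $1-\tilde f_y(0)\ge c$, this gives $\tilde\lambda_y\ge c$. The coefficients of $p^3$ then give $\tilde\lambda_{y^-}\approx\lambda_{y^-}$.

Suppose that $y^+$ and $y^{+-}$ are settled, and that (17) holds at $y$ and $y^-$. Applying (ii) at both states shows that $\tilde f_{y^-}$ has the correct slope and the correct value at $v_{y^-}$, up to $O(\varepsilon)$. So $y^-$ is settled, and by (i) so is $y$.

Write $t=(i_0,j_0)$ and use $t^*=(i_0,j_0+2)$. By descending induction on $i$, this argument settles $(i,j_0)$ and $(i,j_0+1)$ for all $i\le i_0$. Exchanging positive and negative ratings likewise settles $(i_0,j)$ for all $j\le j_0$. Repeated use of (i) then settles every $y\le t$.

At the origin, $\tilde f_{(0,0)}=\phi$ and $f_{(0,0)}(p)=p$. Hence $\phi$ is within $O(\varepsilon)$ of the identity, and $f'_z\approx f_z$. This holds for each of the finitely many $z$ with $|z|\le n$.

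Finally, for $|h|\le n+1$ we now have $\int L_h\,dG'\approx P'(h)\approx\int L_h\,dG$. These $L_h$ span $\mathcal P_{n+1}$, which completes (5). If $P'=P$, then $f'=f$ and all moments agree. Moments determine a distribution on $[0,1]$, so $G'=G$. ∎

**Corollary A.4 (Identified rules).** *Theorem A.3 applies to every rule that is not eventually an urn. This includes:*

*(a) every rule that depends only on $i/(i+j)$ and is not the same at all states with $i,j\ge1$;*

*(b) every linear model in which $\gamma_n$ is not eventually constant, such as $\lambda_n=a+(1-a)b^{n-1}$ with $a\in[0,1)$ and $b\in(0,1)$.*

*Proof.* If $f$ is not eventually an urn, then by (3) there is an order-sensitive state above every state. So there are chains of every length.

For (a), any two rationals in $(0,1)$ can be written as $i/(i+j)$ and $i/(i+j')$ with the same $i$ and with $i,j,j'$ arbitrarily large. If $f$ were eventually an urn, $\alpha$ would take the same value at both. The same holds for $\beta$, contradicting the assumption.

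For (b), Equation 3 shows that a state with $|s|=n\ge1$ is order-sensitive exactly when $\gamma_n\ne\gamma_{n+1}$. In the example, $\gamma_n$ is positive and tends to 0 if $a>0$, and to infinity if $a=0$. ∎

**Theorem A.5 (Maximum likelihood).** *Under the assumptions of Theorem A.3, there is $C=C(f,G,n)$ such that the following holds for all $K$ and all $\delta\in(0,1)$. With probability at least $1-\delta$, the left side of (5) for $(\hat f,\hat G)$ is at most $C\sqrt{\log(2/\delta)/K}$. Moreover, (7) holds.*

*Proof.* The likelihood is continuous in finitely many rule parameters and moments, which range over a compact set. So a maximizer exists.

Consider distributions on histories of length $N$. Let $P_K$ be the empirical one, let $\hat P$ be the fitted one, and put $\eta=\max_h|P_K(h)-P(h)|$. By maximality,
$$\mathrm{KL}(P_K\|\hat P)\le\mathrm{KL}(P_K\|P)\le\sum_h\frac{(P_K(h)-P(h))^2}{P(h)}\le C\eta^2.$$
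Pinsker's inequality and the triangle inequality give $\|\hat P-P\|_1\le C\eta$. The first claim follows from (5), Hoeffding's inequality and a union bound.

For $|h|=n$, Equation 5 puts the numerator and denominator of $\hat p(h)$ within $C\eta$ of those of $p^{\mathrm{or}}(h)$. Set $\hat p(h)=1/2$ if its denominator vanishes. Since $P(h)>0$ and both estimates lie in $[0,1]$, we get $|\hat p(h)-p^{\mathrm{or}}(h)|\le C\eta$. The new item is independent of the log, so the excess error in (7) equals $\mathbb E[(\hat p-p^{\mathrm{or}})^2]\le C\,\mathbb E[\eta^2]\le C/K$. ∎

**Theorem A.6 (The linear model).** *Assume (2).*

*(a) If $\gamma_m\ne\gamma_{m+1}$, then (8) and (9) hold, with nonzero denominators. Given $N\ge m+3$ ratings for each of $K$ items, with probability at least $1-\delta$,*
$$|\hat\lambda_n-\lambda_n|\le Cn\sqrt{\log(2N/\delta)/K}\qquad\text{for all }n\le N,$$
*where $C$ does not depend on $N$, $K$ or $\delta$.*

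*(b) Conditionally on the log, for a new item with any $p$, the root mean squared error of (10) is at most $(\tfrac12+\|\hat\lambda-\lambda\|_2)/\|\hat\lambda\|_2$. The norms run over $n\le N$.*

*(c) If $\gamma_n=\gamma$ for all $n$, then for every $N$ there is a linear model with $\lambda'_2\ne\lambda_2$ and the same distribution of the first $N$ ratings.*

*Proof.* (a) Induction on (2) gives $\mathbb E[r_n\mid p]=p$, as in [12]. So $\mathbb E[I]=\mathbb E[Ip]=0$, and
$$\mathbb E[I\,r_{m+3}]=(1-\lambda_{m+3})\,\mathbb E[I\,\bar p_{m+2}].$$
If $s$ is the state after $m$ ratings, direct expansion gives
$$\mathbb E[I\mid p,r_1,\ldots,r_m]=A_s-B_s=\theta\,(p-\bar p_m),\qquad\theta=m\lambda_{m+1}\lambda_{m+2}(\gamma_{m+1}-\gamma_m)\ne0.$$
Since $I(r_{m+1}+r_{m+2})=I$, we get
$$(m+2)\,\mathbb E[I\bar p_{m+2}]=m\,\mathbb E[I\bar p_m]=-m\theta\,\mathbb E[(\bar p_m-p)^2]\ne0.$$
This proves the first formula. Because $\mathbb E[r_1p]=\mathbb E[p^2]$, the other two are rearrangements of
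$$\mathbb E[r_1r_{n+1}]=\lambda_{n+1}\mathbb E[p^2]+(1-\lambda_{n+1})\mathbb E[r_1\bar p_n].$$
The denominator $e_n$ of (9) satisfies $e_1=\mathbb E[p(1-p)]>0$ and $e_{n+1}=\big(1-\frac{\lambda_{n+1}}{n+1}\big)e_n$. Hence $e_n\ge e_1/n$.

By Hoeffding's inequality, with probability at least $1-\delta$, all $O(N)$ averages have error at most $\eta=C\sqrt{\log(2N/\delta)/K}$. If $n\eta$ is below a small constant, the estimates in (8) have error $O(\eta)$, and that in (9) has error $O(n\eta)$. Otherwise, clipping makes the bound trivial, with any undefined estimate set to 0.

(b) Let $\zeta_n=r_n-\mathbb E[r_n\mid p,r_1,\ldots,r_{n-1}]$, and set $\bar p_0=0$. Then
$$\|\hat\lambda\|_2^2\,(\tilde p_N-p)=\sum_n\hat\lambda_n\zeta_n+\sum_n\hat\lambda_n(\lambda_n-\hat\lambda_n)(p-\bar p_{n-1}).$$
The $\zeta_n$ are martingale differences with variance at most $1/4$, so the first sum has $L^2$ norm at most $\|\hat\lambda\|_2/2$. By Cauchy–Schwarz, the second is at most $\|\hat\lambda\|_2\|\hat\lambda-\lambda\|_2$ in absolute value.

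(c) For constant $\gamma$, the ratings are exchangeable. The law of the first $N$ is therefore determined by the probabilities of all-positive histories,
$$P(1^l)=\int\prod_{k<l}\frac{p+k\gamma}{1+k\gamma}\,dG,\qquad 1\le l\le N.$$
These form an invertible affine function of the first $N$ moments of $G$, and this function is continuous in $\gamma$. The moment vector of $G$ is interior to the convex set of all moment vectors on $[0,1]$. Otherwise, a supporting hyperplane would give a nonzero polynomial that is nonnegative on $[0,1]$ and has zero $G$-integral. Hence, for every $\gamma'>\gamma$ close enough to $\gamma$, some distribution $G'$ reproduces all these probabilities. ∎
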